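# Entropy of blockmodels with hard degree constraints: a sharp threshold in the number of blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The microcanonical degree-corrected blockmodel is the uniform distribution over simple graphs on $N$ vertices with prescribed degrees and prescribed numbers of edges between $B$ blocks. The usual expressions for its entropy hold only for sparse graphs without large degrees. We determine for which $B$ there is an expression valid for all parameters. If $B\le\sqrt{2\log_2\log_2N}$, the entropy of every realizable model equals that of the corresponding ensemble with soft constraints, up to an error $o(N^2)$. The error is also negligible compared with the number of edges whenever the average degree diverges. One block above this threshold, there are models that contain a single graph but have soft entropy of order $N^2$, and under the exponential time hypothesis no efficiently computable expression is accurate to $o(N^2)$. Three blocks already allow a discrepancy of order $N^{3/2}$. For arbitrary $B$, we show that a polylogarithmic slack in the degrees guarantees that a graph exists and rules out such discrepancies. We apply the results to the log-likelihoods used in blockmodel detection.

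## I. INTRODUCTION

The degree-corrected stochastic blockmodel [1,2] describes a network by the degrees of its vertices, a division of the vertices into blocks, and the number of edges between each pair of blocks. Its entropy is the logarithm of the number of graphs that share this description. It equals minus the log-likelihood of an observed network, and microcanonical methods of inference are built on it [3,4].

Peixoto [3] studied two versions of this entropy. With *soft* constraints, imposed only on average, it is the value of a concave maximization problem, whatever the degrees. With *hard* constraints, he obtained expressions for sparse graphs with small degrees. He pointed out that no universally valid expression was known, and set aside the question of which parameters are realized by a graph at all. The hard ensemble was thus left undetermined for the broad degree distributions that motivate degree correction.

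Without blocks, the soft entropy is now known to approximate the hard one universally. There are asymptotic formulas in sparse and dense regimes [5,6], and Barvinok [7] gave bounds for all bipartite degree sequences. Mehrdad [8] showed that for every graphical degree sequence with $E$ edges the two entropies differ by $O(N\ln N\ln(2+E/N))$. In sparse graphs the difference is about $\frac12\ln(2\pi k)$ for each vertex of degree $k$ [9,10].

With blocks, much less is known. The results of Ref. [10] concern sparse graphs in which the degrees towards each block are prescribed separately. For the model of Ref. [3], even the existence of a graph is a nontrivial question, known as the partition adjacency matrix problem. Ref. [11] solves it in polynomial time for two blocks, and Ref. [12] gives a randomized algorithm for any fixed number.

Here we show that the soft entropy remains a universal approximation up to $\sqrt{2\log_2\log_2N}$ blocks, and no further. The reason for this scale is that each of the $\binom B2$ independent block constraints can amplify the effect of integrality. The largest discrepancy is $N^{2-\alpha}$, and each constraint roughly halves $\alpha$.

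The main step is to show that a graph which nearly satisfies the constraints is close to one which satisfies them exactly. We use the exchange argument of proximity theorems in integer programming [13]. The general bounds for matchings with additional constraints [14] have an exponent that grows with the number of constraints, and so exceed the number of edges. We obtain a bound below $E$ from two ingredients. One is a blockmodel analogue of the theorem of Huang *et al.* on short cycles in Eulerian digraphs [15]. The other is a bound on families of integer vectors without zero sums.

Section II defines the ensembles and states the results. Section III proves the upper bound on the discrepancy, Sec. IV constructs models which nearly attain it, and Sec. V derives the threshold. Section VI treats arbitrarily many blocks. Section VII turns to blockmodel detection, and Sec. VIII concludes.

## II. HARD AND SOFT BLOCKMODELS

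There are $N$ vertices, and vertex $i$ belongs to block $b_i\in\{1,\dots,B\}$. Blocks may be empty, so we take $B\ge2$. For a symmetric matrix $x$ with entries in $[0,1]$ and zero diagonal, let

$$k_i(x)=\sum_jx_{ij},\qquad e_{rs}(x)=\sum_{i\in r,\,j\in s}x_{ij}.$$

Simple graphs are the matrices with entries in $\{0,1\}$. As in Ref. [3], $e_{rr}$ counts internal edges twice.

A *blockmodel* consists of the partition and of nonnegative integers $k_i$ and $e_{rs}=e_{sr}$, with $e_{rr}$ even and $e_r:=\sum_se_{rs}=\sum_{i\in r}k_i$. Its number of edges is $E=\frac12\sum_ik_i$. Given the degrees, $e$ is determined by its

$$m=\binom B2$$

entries with $r<s$.

Let $P(k,e)$ be the polytope of matrices with $k(x)=k$ and $e(x)=e$, and let $\Omega(k,e)$ be the number of graphs in it. The model is *graphical* if $\Omega\ge1$. The hard and soft entropies are

$$\mathcal S_h=\ln\Omega(k,e),\qquad \mathcal S_s=\max_{x\in P(k,e)}\sum_{i<j}H(x_{ij}),\tag{1}$$

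where $H(x)=-x\ln x-(1-x)\ln(1-x)$. We denote the maximizer by $p$. Apart from the treatment of the diagonal, $\mathcal S_s$ is the Fermi–Dirac entropy of Sec. III B of Ref. [3], before the classical limit is taken. Convex programming computes it to within one unit in polynomial time. Subadditivity of entropy gives $\mathcal S_h\le\mathcal S_s$.

Throughout, $C$ and $c$ denote positive absolute constants, which may change from line to line.

**Theorem 1.** *Every graphical blockmodel with $E\ge3$ satisfies*

$$\mathcal S_s-\mathcal S_h\le\frac12\sum_i\ln(1+k_i)+2N+2^{Cm}(\ln E)^{15}E^{1-\varepsilon},\qquad \varepsilon=\frac{2^{-m}}{2m+2}.\tag{2}$$

Nothing is assumed about the degrees, the block sizes or the density. The first term is already needed for sparse graphs without blocks [10]. The next theorem shows that the factor $2^{-m}$ is needed too.

**Theorem 2.** *For all $B\ge3$ and $N\ge2^9$ there is a blockmodel with*

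$$\Omega=1,\qquad \mathcal S_s\ge cN^{2-4\cdot2^{-m}}.\tag{3}$$

The exponent is $3/2$ for three blocks, $31/16$ for four, and $511/256$ for five. The two theorems meet at

$$B_*=\sqrt{2\log_2\log_2N}.$$

**Theorem 3.** *Let $N\to\infty$.*

*(a) Uniformly over graphical blockmodels with $B\le B_*$,*

$$\mathcal S_s-\mathcal S_h\le\tfrac12N\ln(1+2E/N)+2N+o(N+E).$$

*This is always $o(N^2)$, and it is $o(E)$ if $E/N\to\infty$.*

*(b) For $B\ge B_*+1$ there are blockmodels with $\mathcal S_h=0$ and $\mathcal S_s\ge cN^2$.*

*(c) Assume the exponential time hypothesis [16]. Then no polynomial-time algorithm, given a graph and a partition into $\lceil B_*\rceil+1$ blocks, approximates the hard entropy of its parameters to within $cN^2$.*

For each large $N$, at most one value of $B$ is left undecided.

The last result holds for every $B$. Order the vertices of each block by nonincreasing $k_i$, and call an initial segment of a block a *prefix*. The definitions of $P$ and $\mathcal S_s$ also make sense for real degrees.

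**Theorem 4.** *Let $(k,e)$ be any blockmodel with $N\ge3$, and put $\delta=8(1+\log_2N)^3$. Suppose that $\kappa$ is a real vector with $P(\kappa,e)\neq\emptyset$, and that*

$$\sum_{i\in I}\kappa_i\ge\min\Big\{\sum_{i\in I}k_i+\delta,\ e_r\Big\}\tag{4}$$

*for every nonempty prefix $I$ of every block $r$. Then $(k,e)$ is graphical, and*

$$\mathcal S_h(k,e)\ge\mathcal S_s(\kappa,e)-C(N+B^2)\ln N.\tag{5}$$

In words, it suffices that the soft constraints can still be met after the degrees in each block are made slightly more unequal.

## III. ENSEMBLES WITH FEW BLOCKS

To prove Theorem 1, we sample a graph from the soft ensemble and repair it. Most errors in the degrees can be removed at no cost in entropy. The remaining errors are removed by changing a small fraction of the edges.

Isolated vertices affect neither entropy. In this section we assume there are none, so that $N\le2E$.

### A. Moving half-edges within a block

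Making two degrees more equal does not decrease the number of graphs. This is standard without blocks (see, e.g., Ref. [17]), and the same argument applies inside a block.

**Lemma 1.** *Let $k'$ be an integer vector and $t\ge0$. Suppose that $\sum_{i\in I}(k'_i-k_i)$ is at least $-t$ for every prefix $I$, and at most $t$ when $I$ is a whole block. Then there is a $k''$ with $\|k''-k\|_1\le3Bt$ and $\Omega(k'',e')\ge\Omega(k',e')$ for every $e'$.*

*Proof.* Let $u,v$ be in the same block, with $k'_u>k'_v$. Classify graphs by their edges away from $u$ and $v$, the state of the pair $uv$, the common neighbours of $u$ and $v$, and the set of other vertices adjacent to exactly one of them. All graphs in a class have the same block counts. A class containing a graph with degrees $k'$ contains $\binom{a+a'}a$ of them, where $a-a'=k'_u-k'_v>0$. Transferring one unit of degree from $u$ to $v$ changes this number to $\binom{a+a'}{a-1}$, which is at least as large.

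Suppose that in some block a vertex $u$ with $k'_u>k_u$ precedes a vertex $v$ with $k'_v<k_v$. Choose them so that $k'_i=k_i$ for all $i$ in between. Then $k'_u>k_u\ge k_v>k'_v$, so the transfer applies. It reduces $\|k'-k\|_1$. Each prefix sum of $k'-k$ that it lowers remains at least the prefix sum just before $u$, so the hypotheses are preserved.

When no such pair remains, the deficits in each block precede the excesses. The total deficit of a block is then at most $t$, and its total excess is at most $2t$. ∎

### B. Short alternating trails

Let $C_1$ be a sufficiently large absolute constant, and put

$$\tau=B^2\lceil\log_26E\rceil^2,\qquad K=C_1\tau^6\ln^2E,\qquad Q=KE.\tag{6}$$

The second stage of the repair is the following statement, proved in Sec. III D.

**Proposition 1.** *Let $(k,e)$ be graphical. Let $G'$ be a graph such that $\|k(G')-k\|_1$ and the Euclidean norm of $(e_{rs}(G')-e_{rs})_{r<s}$ are both at most $\sqrt Q$. Then some graph with parameters $(k,e)$ differs from $G'$ in at most $2^{Cm}Q^{1-\varepsilon}$ vertex pairs.*

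Call $G$ *closest* if it has parameters $(k,e)$ and minimizes $|G\triangle G'|$. This distance is at most $2E+\sqrt Q$, which proves the proposition if $\sqrt Q>E$. We may therefore assume that it is at most $3E$.

Colour the edges of $G\setminus G'$ red and those of $G'\setminus G$ blue. At each vertex, pair red with blue half-edges until one colour is exhausted. This splits $G\triangle G'$ into alternating trails, and leaves at most $\sqrt Q$ half-edges unpaired. Choose a direction along each trail.

Now form a digraph with two *nodes* $i^+,i^-$ for each vertex $i$. A red edge traversed from $i$ to $j$ becomes the arc $i^+\to j^-$, and a blue one becomes $i^-\to j^+$. Each edge gives exactly one arc. The *imbalance* of the digraph, defined as the sum over nodes of the absolute difference between in- and out-degree, is at most $\sqrt Q$. Exchanging edges and non-edges of $G$ along a closed directed trail preserves all degrees.

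**Lemma 2.** *Let $G$ be closest, and let $D$ be a subdigraph with imbalance at most $\sqrt Q$ and with $M\ge Q^{3/4}$ arcs. Then $D$ has a closed directed trail of length at most $Q/M$, possibly after four of its red arcs are replaced by four new red arcs. The replacement preserves all in- and out-degrees and turns $G$ into another closest graph.*

*Proof.* Put $\ell=Q/M$, so that $\ell\ge K/3\ge16\tau$. Suppose that all closed trails of $D$ are longer than $\ell$.

*Step 1: an ordering with small cuts.* A fractional cycle packing assigns nonnegative weights to directed cycles, with total weight at most one through each vertex. Seymour's theorem [18] implies that if every such packing has total weight at most $x\ge1$, then some $Cx\ln^2(2x)$ vertices meet all directed cycles.

Apply this to the line digraph of $D$, with $x=M/\ell=M^2/Q\ge\sqrt Q$. It follows that the nodes of $D$ can be ordered so that at most $Cx\ln^2E$ arcs point backwards. Across any cut of this order, the numbers of forward and backward arcs differ by at most $\sqrt Q$. Hence every cut is crossed by at most

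$$F=C\,\frac{M^2}Q\ln^2E\tag{7}$$

arcs. In particular, the total degree $a(z)$ of every node $z$ is at most $2F$.

*Step 2: most arcs are light.* Put $J=256\tau$, and call an arc $z\to z'$ *light* if $a(z)a(z')\le3J^2F$. Divide the order into intervals, closing each one as soon as its total degree reaches $JF$. There are at most $2M/(JF)$ cuts, so at most $2M/J$ arcs join different intervals.

Each interval has total degree at most $3JF$. The sum of $a(z)a(z')$ over ordered pairs in a common interval is therefore at most $6JFM$, and at most $2M/J$ such pairs have product above $3J^2F$. Altogether, at most $4M/J=M/(64\tau)$ arcs fail to be light.

*Step 3: many short pieces with similar ends.* The *type* of a red arc $i^+\to j^-$ is

$$\big(b_i,\ b_j,\ \lfloor\log_2a(i^+)\rfloor,\ \lfloor\log_2a(j^-)\rfloor\big).$$

There are at most $\tau$ types. Decompose $D$ into closed trails and at most $\sqrt Q$ open trails, and cut these into *pieces* of $8\tau$ consecutive arcs. The pieces cover at least half of each closed trail, and they miss at most $8\tau\sqrt Q\le M/4$ arcs of the open trails. Thus there are at least $M/(32\tau)$ pieces, and at least $M/(64\tau)$ of them contain only light arcs.

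A piece repeats no node, since $8\tau\le\ell$. It has $4\tau$ red arcs, so four of them have the same type. Their tails are distinct and their heads are distinct, so each shares a vertex with at most two of the others. We can therefore mark two red arcs of the same type, $u^+\to x^-$ and a later one $v^+\to y^-$, with $u,x,v,y$ distinct. Among the pieces with only light arcs, retain $n\ge M/(64\tau^2)$ whose marked arcs all have the same type.

*Step 4: joining two pieces.* Consider ordered pairs of retained pieces, with marked vertices $u,x,v,y$ and $u',x',v',y'$. Every vertex meets at most $4F$ arcs. Hence the eight vertices fail to be distinct for at most $16Fn$ pairs.

If $i^+$ is a marked tail and $j^-$ is a marked head, then $a(i^+)a(j^-)\le6J^2F$, because the marked arcs are light and of one type. Hence, for at most $4E\cdot6J^2F$ pairs, an edge of $G$ joins a marked tail of one piece to a marked head of the other. By Eqs. (6) and (7),

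$$\frac{16Fn+24J^2FE}{n^2}\le\frac{C\tau^6\ln^2E}K<1.$$

Choose a pair with neither defect, and make the replacement

$$ux,\ vy,\ u'x',\ v'y'\quad\longrightarrow\quad uy',\ vx',\ u'y,\ v'x$$

in $G$. The result is a simple graph with the same degrees and block counts, and it is no farther from $G'$. None of the new edges lies in $G'$, since otherwise it would be strictly closer. So the new edges are red, and we direct them from the marked tails to the marked heads.

Follow the first piece from $x^-$ to $v^+$, pass to $x'^-$, follow the second piece to $v'^+$, and return to $x^-$. This is a closed trail of length at most $16\tau\le\ell$. ∎

### C. Families without zero sums

Each closed trail changes the block counts by a vector in $\mathbb Z^m$. The next lemma shows that among sufficiently many such vectors, some must cancel. Norms are Euclidean, and members of a family are counted with multiplicity.

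**Lemma 3.** *Let $Q\ge1$. Suppose that $v_1,\dots,v_T\in\mathbb Z^m$ has no nonempty subfamily with sum zero, and that*

$$\Big|\sum_iv_i\Big|\le2Q^{3/4},\qquad \sum_{|v_i|>s}|v_i|\le\frac Qs\quad\text{for all }s>0.\tag{8}$$

*Then $T\le2^{Cm}Q^{1-2\varepsilon}$.*

*Proof.* All members are nonzero, so Eq. (8) gives $T\le Q$.

*Step 1: reduction to a half-space.* Let $\Lambda=Q^{1/(2m+2)}\le Q^{1/4}$. Discard the members of norm above $\Lambda$, and those whose value occurs at most $\Lambda^m$ times. There are at most $(3\Lambda)^m$ integer vectors of norm at most $\Lambda$. So we discard at most $(1+3^m)Q/\Lambda^2$ members, of total norm at most $(1+3^m)Q/\Lambda$.

It suffices to bound the size $T'$ of the remaining family $\mathcal F$, which we may assume is nonempty. The norm of its sum is at most $W=6^mQ/\Lambda$.

Suppose that zero lies in the convex hull of $\mathcal F$. Then some minimal linearly dependent set of its values has a dependence with positive coefficients. By Cramer's rule these can be taken to be absolute values of minors, and by Hadamard's inequality they are at most $\Lambda^m$. This gives a subfamily with sum zero, a contradiction. Hence there is a vector $\phi$ with $\phi\cdot v>0$ for all $v\in\mathcal F$.

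*Step 2: enlarging a subspace.* Let $U\ne0$ be spanned by members of $\mathcal F$. Let $\Delta(U)\ge1$ be the covolume of the lattice $U\cap\mathbb Z^m$, let $\phi_U$ be the orthogonal projection of $\phi$ onto $U$, and put

$$g(U)=\sum_{v\in\mathcal F\cap U}\frac{\phi\cdot v}{|\phi_U|},\qquad R(U)=\frac Q{g(U)}.$$

For the zero subspace, put $\Delta(0)=1$ and $R(0)=\sqrt{Q/(8T')}$. Let $A=9m8^m$. We claim that if $U=0$ or $R(U)\le Q/(2W)$, then there is such a subspace $U'\supset U$, with $d=\dim U'-\dim U\ge1$, for which

$$A\,R(U')\Delta(U')\le\big[A\,R(U)\Delta(U)\big]^{d+1}.\tag{9}$$

Write $R=R(U)$. Call a member of $\mathcal F$ *short* if it lies outside $U$ and has norm at most $4R$. There are at least $Q/(16R^2)$ short members, as follows. If $U=0$, then $T'=Q/(8R^2)$, while by Eq. (8) at most $Q/(16R^2)$ members have norm above $4R$. If $U\ne0$, the sum of the members in $U$ has norm at least $g(U)=Q/R$. The members outside $U$ then have total norm at least $Q/R-W\ge Q/(2R)$, of which those with norm above $4R$ contribute at most $Q/(4R)$.

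Among the subspaces spanned by $U$ and some short members, choose $U'$ to maximize $n2^{-\dim U'}$, where $n$ is the number of short members in $U'$. Then

$$n\ge2^{-m}Q/(16R^2),$$

and every proper subspace of $U'$ of this kind contains at most $n/2$ short members.

Let $\psi=\phi_{U'}/|\phi_{U'}|$ and $g'=g(U')$. By Markov's inequality, more than $n/2$ of the short members in $U'$ have $\psi\cdot v\le2g'/n$. We can therefore choose $u_1,\dots,u_d$ among them which, together with $U$, span $U'$. Let $a$ be the norm of the projection of $\psi$ onto $U$. Then $a\le g'R/Q$, because $g'\ge a\,g(U)$ if $U\neq0$, and $a=0$ otherwise.

Choose an orthonormal basis of $U$ in which at most one vector is not orthogonal to $\psi$. Together with $u_1,\dots,u_d$, it spans a parallelepiped of volume at least $\Delta(U')/\Delta(U)$, since the $u_i$ are integer vectors. Write this volume as a determinant in an orthonormal basis of $U'$ containing $\psi$, and expand along the $\psi$ coordinate. Hadamard's inequality gives

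$$\frac{\Delta(U')}{\Delta(U)}\le a(4R)^d+\frac{2dg'}n(4R)^{d-1}\le\frac{Ag'R^{d+1}}Q=\frac{AR^{d+1}}{R(U')}.$$

Since $\Delta(U)\ge1$ and $d\ge1$, this proves Eq. (9).

*Step 3: iteration.* Start at $U=0$ and apply the claim until $R(U)>Q/(2W)$. This must happen, because the dimension increases at each step. We have $AR(0)\ge1$, since $T'\le Q$. Using $d+1\le2^d$ in Eq. (9), we obtain for the final subspace

$$[AR(0)]^{2^m}\ge AR(U)\Delta(U)>\frac{A\Lambda}{2\cdot6^m}\ge\Lambda.$$

Thus $AR(0)\ge Q^\varepsilon$, which gives $T'\le A^2Q^{1-2\varepsilon}$. ∎

### D. The entropy

*Proof of Proposition 1.* Start with the whole digraph of a closest graph. Apply Lemma 2, remove the closed trail it provides, and repeat until fewer than $Q^{3/4}$ arcs remain. The imbalance never changes, and the replacements do not touch trails already removed. We end with a closest graph $G$ such that $G\triangle G'$ consists of closed trails $\gamma_1,\dots,\gamma_T$ and fewer than $Q^{3/4}$ other edges.

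When the first trail longer than $s$ was removed, fewer than $Q/s$ arcs were present. Hence

$$\sum_{|\gamma_i|>s}|\gamma_i|\le Q/s\qquad\text{for all }s>0.\tag{10}$$

Let $v_i$ be the change in $(e_{rs})_{r<s}$ caused by exchanging along $\gamma_i$, so that $|v_i|\le|\gamma_i|$. Exchanging along all of $G\triangle G'$ produces $G'$, so $|\sum_iv_i|\le\sqrt Q+Q^{3/4}$. Thus Eq. (8) holds. No nonempty subfamily has sum zero, because exchanging along it would give a graph with parameters $(k,e)$ closer to $G'$.

Lemma 3 now gives $T\le2^{Cm}Q^{1-2\varepsilon}$. Taking $s=Q^\varepsilon$ in Eq. (10), we find

$$|G\triangle G'|\le Q^{3/4}+Ts+Q/s\le2^{Cm}Q^{1-\varepsilon}.\qquad∎$$

*Proof of Theorem 1.* Let $X$ be the random graph with independent edges of probabilities $p_{ij}$. Its Shannon entropy $\operatorname{Ent}X$ is $\mathcal S_s$. By the chain rule,

$$\mathcal S_s\le\operatorname{Ent}\big(k(X),e(X)\big)+\big\langle\ln\Omega(k(X),e(X))\big\rangle.\tag{11}$$

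An integer random variable with variance $\sigma^2$ has entropy at most $\frac12+\frac12\ln[2\pi(\sigma^2+\frac1{12})]$ [19]. The variance of $k_i(X)$ is at most $k_i$. The first term of Eq. (11) is therefore at most

$$\Gamma_0=\frac12\sum_i\ln(1+k_i)+2N+2m\ln N.$$

Each prefix sum of $k(X)$, and each $e_{rs}(X)$, is a sum of independent variables in $[0,2]$ with total variance at most $4E$. By Bernstein's inequality and $N\le2E$, all of them lie within $t=C\sqrt{E\ln E}$ of their means, except with probability $N^{-2}$. Since $\ln\Omega\le N^2$, some $(k',e')$ with these small deviations satisfies

$$\ln\Omega(k',e')\ge\mathcal S_s-\Gamma_0-1.$$

By Lemma 1, the same bound holds for some $(k'',e')$ with $\|k''-k\|_1\le3Bt\le\sqrt Q$.

Proposition 1 applies to every graph with parameters $(k'',e')$. Each is therefore within distance $\rho=2^{Cm}Q^{1-\varepsilon}$ of a graph with parameters $(k,e)$. At most $N^{2\rho}$ graphs lie within distance $\rho$ of a given one, so

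$$\mathcal S_h\ge\mathcal S_s-\Gamma_0-1-2\rho\ln N.$$

Since $Q^{1-\varepsilon}\le CB^{12}(\ln E)^{14}E^{1-\varepsilon}$, this gives Eq. (2). ∎

## IV. ENSEMBLES WITH A SINGLE GRAPH

We now show that all but two of the $m$ block constraints can be made to express arbitrary homogeneous linear equations. We freeze most vertex pairs with a linear functional, as in the theory of threshold graphs [20], and arrange the remaining pairs in rings. Long even cycles are also used in Ref. [14] to represent large coefficients, in a setting where the allowed pairs and the constraints can be chosen freely.

### A. Linear systems as blockmodels

**Lemma 4.** *Let $B\ge3$, and let $(a_{qj})$ be an integer matrix with at most $m-2$ rows. Let $w_j$ and $L_j\ge\sum_q|a_{qj}|$ be positive integers, and put*

$$\mathcal T=\Big\{t:\ \sum_ja_{qj}t_j=0\text{ for all }q,\quad0\le t_j\le w_j^2\text{ for all }j\Big\}.$$

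*There is a partitioned graph $G_0$ with $\sum_jw_j(8L_j+10)$ vertices, constructible in time polynomial in this number and $B$, whose parameters have the following properties.*

1. *$\mathcal S_s\ge\sum_jL_jw_j^2H(t_j/w_j^2)$ for every $t\in\mathcal T$.*
2. *$\Omega\ge\prod_j\binom{w_j^2}{t_j}$ for every integer point $t\in\mathcal T$.*
3. *If zero is the only integer point of $\mathcal T$, then $\Omega=1$.*

*Proof.* There are $m-1$ pairs $(r,s)$ with $2\le r\le s\le B$ and $s\ge3$. Assign to each equation $q$ a different pair of this kind, other than $(3,3)$. Put $d=3+\max_jL_j$.

*The rings.* Variable $j=1,2,\dots$ is represented by a cyclic sequence of *layers* with $w_j$ vertices each. A layer lies in a single block and carries a sign, and the signs alternate. We write $r^\pm$ for a layer in block $r$. With $L=L_j$, the sequence is obtained by reading the following rows in order.

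| Height | Layers |
|---|---|
| $0$ | $2^+\ 3^-\ 1^+$ |
| $n$, for $n=1,\dots,L$ (ascending rows) | $1^-\ r^+\ s^-\ 1^+$ |
| $L+1$ | $1^-\ 2^+$ |
| $d+L+1$ | $2^-\ 3^+\ 1^-$ |
| $d+n$, for $n=L,\dots,1$ (descending rows) | $1^+\ s^-\ r^+\ 1^-$ |
| $d$ | $1^+\ 2^-$ |

Each ascending or descending row has its own pair $(r,s)$. The pair of equation $q$ is used in $a_{qj}$ ascending rows if $a_{qj}>0$, and in $|a_{qj}|$ descending rows if $a_{qj}<0$. The remaining rows use $(3,3)$. Finally, all heights in ring $j$ are increased by $4dj$.

A *link* is the set of vertex pairs between two consecutive layers. Its sign is the sign of the first of these layers.

*Freezing the other pairs.* Let $\beta_i$ be the height of vertex $i$ times the sign of its layer, and put

$$\theta_{ii'}=\beta_i+\beta_{i'}+\lambda_{b_ib_{i'}},$$

where $\lambda_{11}=1$, $\lambda_{22}=d$, and all other $\lambda_{rs}$ are zero. We check that $\theta$ vanishes exactly on the links.

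If two vertices have the same sign or lie in different rings, then $|\beta_i+\beta_{i'}|>d$, so $\theta\neq0$. Otherwise $\theta=0$ exactly when the negative layer is higher than the positive one by $\lambda_{b_ib_{i'}}$. There are three cases.

- Both layers are in block 1. Each $1^+$ is then matched with the $1^-$ one unit higher, which is adjacent to it in the ring.
- Both layers are in block 2. Since $s\ge3$, the only layers $2^-$ are in rows $d$ and $d+L+1$. They are matched with the layers $2^+$ in rows $0$ and $L+1$, which are adjacent to them.
- In all other cases the layers are in the same row. Within a row, the pairs of opposite sign are the consecutive pairs and the pair $1^-,1^+$, and the latter has $\theta=1$.

These cases give every link and nothing else.

Let $G_0$ consist of the pairs with $\theta>0$ and the pairs in negative links, and let $(k,e)$ be its parameters. The sum $\sum_{i<i'}\theta_{ii'}x_{ii'}$ depends only on $k(x)$ and $e(x)$, and $G_0$ maximizes it over all matrices $x$. Hence every $x\in P(k,e)$ agrees with $G_0$ outside the links.

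*The remaining constraints.* The degree constraints now say that each vertex of ring $j$ has total weight $w_j$ in its two links. Consecutive links therefore have total weight $w_j^2$. So all positive links of the ring have the same weight $t_j\in[0,w_j^2]$, and all negative links have weight $w_j^2-t_j$.

Let $[rs]$ denote the unit vector that records one edge between blocks $r$ and $s$. Relative to $G_0$, each link changes the edge counts by $\pm t_j[rs]$, according to its sign. Per unit of $t_j$, the three links inside an ascending row contribute

$$f_{rs}=[rs]-[1r]-[1s],$$

and those inside a descending row contribute $-f_{rs}$. All other links cancel. Indeed, $[11]$ occurs $L+1$ times with each sign, and each of $[12],[13],[22],[23]$ occurs once with each sign. The total change is therefore

$$\sum_q\Big(\sum_ja_{qj}t_j\Big)(f_q-f_{33}).$$

The vectors $f_q-f_{33}$ are linearly independent, since each contains its own coordinate $[rs]$. Thus the block constraints hold exactly when $t\in\mathcal T$.

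For property 1, spread the weight of each link uniformly over its pairs. For property 2, choose for each ring any $w_j\times w_j$ zero-one matrix with $t_j$ ones. Use it on the positive links and its complement on the negative links, with matrix rows always indexed by the positive layer. This gives every vertex the correct degree. For property 3, note that a graph in $P(k,e)$ has integer $t$, and that $t=0$ forces $x=G_0$. ∎

### B. Amplification

Let $n\ge h\ge1$ be integers, and put

$$u=\lceil n2^{-h}\rceil,\qquad w_i=\max\{1,\,2^{n-2^iu-i}\}\quad(0\le i\le h).$$

Then $w_0=2^{n-u}$ and $w_h=1$, and the ratios $\rho_i=w_i^2/w_{i+1}^2$ are integers. The $h$ equations

$$t_i=\rho_it_{i+1}\qquad(0\le i<h)\tag{12}$$

give $t_i=w_i^2t_h$. In this way the single bit $t_h$ controls a variable of size $w_0^2$. Few vertices are needed, because

$$\rho_iw_{i+1}=w_i^2/w_{i+1}\le2^{n+1-i}.\tag{13}$$

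If $w_i>1$, this follows from $w_{i+1}\ge2^{n-2^{i+1}u-i-1}$. If $w_i=1$, it follows from $i\le n$.

*Proof of Theorem 2.* Take $n=\lfloor\log_2N\rfloor-8$ and $h=\min\{m-2,n\}$. Use Eq. (12), with its first equation replaced by $t_0=2\rho_0t_1$. Apply Lemma 4 with $L_0=2^u$ and $L_{i+1}=3\rho_i$. By Eq. (13), the number of vertices is at most

$$18\,(2^n+3\cdot2^{n+2})<2^{n+8}\le N.$$

Add isolated vertices to reach $N$.

Every solution has $t_0=2w_0^2t_h$, so $t_h=1$ violates $t_0\le w_0^2$. The only integer point of $\mathcal T$ is therefore zero, and $\Omega=1$.

On the other hand, $t_h=1/4$ gives a point of $\mathcal T$ with $t_0=w_0^2/2$. Hence

$$\mathcal S_s\ge L_0w_0^2\ln2=2^{2n-u}\ln2.$$

Since $u\le1+n2^{2-m}$, this gives Eq. (3). ∎

## V. THE THRESHOLD

We now prove Theorem 3. Write $\nu=\log_2\log_2N=B_*^2/2$.

### A. Equivalence of the ensembles

If $B\le B_*$, then $m\le\nu-B_*/2$, and so

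$$\varepsilon\log_2N\ge\frac{2^{B_*/2}}{2\nu+2}.$$

The right side grows faster than any power of $\nu$. The last term of Eq. (2) is at most $2^{O(\nu)}N^{-\varepsilon}(N+E)$, which is therefore $o(N+E)$. Jensen's inequality bounds the first term by $\frac12N\ln(1+2E/N)$. This proves (a).

If $B\ge B_*+1$, then

$$m\ge\nu+B_*/2.\tag{14}$$

Hence $N^{4\cdot2^{-m}}\le16$, and (b) follows from Theorem 2.

### B. Other expressions for the entropy

Amplification uses only about $\nu$ of the constraints in Eq. (14). We use the remaining ones to encode a hard problem.

An instance of positive one-in-three satisfiability consists of $\mu$ triples of zero-one variables. The question is whether some assignment gives every triple the sum one. The exponential time hypothesis and the sparsification lemma [16], together with the linear-size reduction from 3-SAT [21], exclude an algorithm with running time $2^{o(\mu)}$.

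Given a large instance in which every variable occurs, put

$$n=\big\lceil\mu/(\log_2\mu)^{1/3}\big\rceil,\qquad h=\lceil\log_2n\rceil.$$

Then $u=1$. Take Eq. (12) unchanged, but give the ring of $t_0$ layers of size $2w_0$. Add a ring with layers of size one for each variable $y$ of the instance.

For each triple we wish to impose $y+y'+y''-t_h=0$. Divide the triples into groups of at most $\lfloor n/4\rfloor$, as few groups as possible, and impose one equation for each group:

$$\sum_{l\ge0}4^l\,(y_l+y'_l+y''_l-t_h)=0.\tag{15}$$

At an integer point, each bracket has absolute value at most three. Reducing modulo four repeatedly shows that Eq. (15) forces all of its brackets to vanish.

The absolute values of the coefficients in these equations sum to $O(\mu2^{n/2})=O(2^n)$. With $L_j=\sum_q|a_{qj}|$, Eq. (13) shows that Lemma 4 uses $N$ vertices, where $2^n\le N\le C2^n$. The number of equations is

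$$h+O\big((\log\mu)^{1/3}\big)\le\nu+O(\nu^{1/3}).$$

By Eq. (14), this is at most $m-2$ for $B=\lceil B_*\rceil+1$ and large $\mu$. So Lemma 4 applies.

If the instance is unsatisfiable, every integer solution has $t_h=0$. All variables then vanish, and $\mathcal S_h=0$. If it is satisfiable, there is an integer solution with $t_h=1$ and $t_0=w_0^2$, and

$$\mathcal S_h\ge\ln\binom{4w_0^2}{w_0^2}\ge w_0^2\ln4\ge cN^2.$$

An approximation to within $cN^2/3$, applied to $G_0$, distinguishes the two cases. If it ran in polynomial time, it would decide the instance in time $2^{O(n)}=2^{o(\mu)}$. This proves (c). ∎

## VI. ENSEMBLES WITH ARBITRARILY MANY BLOCKS

The models of Sec. IV lie on the boundary of the set of parameters for which $P(k,e)$ is nonempty. We now prove Theorem 4, which applies slightly away from this boundary.

### A. From rounding to counting

We first show that any procedure which rounds all fractional solutions of a linear system must have many different outputs. The use of logistic random weights to estimate the size of a set goes back to Barvinok and Samorodnitsky [22].

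**Lemma 5.** *Let $p\in[0,1]^n$ with $n\ge2$, and let $A$ be a matrix with $n$ columns and rank at most $\rho$, where $\rho\ge1$. Let $Z\subseteq\{0,1\}^n$. Suppose that every $x\in[0,1]^n$ with $Ax=Ap$ agrees, in all its integer coordinates, with some member of $Z$. Then*

$$\ln|Z|\ge\sum_iH(p_i)-C\rho\ln n.$$

*Proof.* Fix $x_i=p_i$ whenever $p_i\notin[1/n,1-1/n]$, and delete these coordinates. This lowers $\sum_iH(p_i)$ by at most $1+\ln n$. After deleting redundant rows, we may assume that $A$ has $\rho'\le\rho$ linearly independent rows.

Let $\sigma(\eta)=1/(1+\exp(-\eta))$, and let the $\xi_i$ be independent with distribution function $\sigma$. Maximize $\xi\cdot x$ over the feasible $x$. By linear programming duality, there is a set $I$ of $\rho'$ independent columns with the following property. If $\eta$ is the unique vector in the row space of $A$ with $\eta_I=-\xi_I$, then an optimal $x$ has $x_i=1$ where $\xi_i+\eta_i>0$, and $x_i=0$ where $\xi_i+\eta_i<0$. Almost surely there are no ties outside $I$.

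Call $(I,z)$ *admissible* if $I$ is a set of $\rho'$ independent columns, and $z$ is a zero-one vector which is the restriction of a feasible $x$ to the complement of $I$. There are at most $n^\rho|Z|$ admissible pairs. Almost surely, for at least one of them, the signs of $\xi_i+\eta_i$ outside $I$ are those given by $z$.

Fix an admissible pair and a corresponding $x$. Conditioning on $\xi_I$ shows that this event has probability

$$\int\prod_{i\in I}\sigma(\eta_i)\sigma(-\eta_i)\prod_{i\notin I}\sigma(\eta_i)^{z_i}\sigma(-\eta_i)^{1-z_i}\,d\eta_I\le\int\prod_i\sigma(\eta_i)^{x_i}\sigma(-\eta_i)^{1-x_i}\,d\eta_I.$$

The last integrand equals $\exp(\eta\cdot x)\prod_i\sigma(-\eta_i)$. Since $\eta$ lies in the row space of $A$, we may replace $x$ by $p$.

After this replacement, the factor with index $i\notin I$ is at most $\exp(-H(p_i))$. The factor with index $i\in I$ is at most $\exp(-|\eta_i|/n)$, whose integral is $2n\le4n\exp(-H(p_i))$. Summing over admissible pairs gives

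$$1\le n^\rho|Z|\,(4n)^\rho\exp\Big(-\sum_iH(p_i)\Big).\qquad∎$$

### B. Graphicality and entropy

*Proof of Theorem 4.* We round an arbitrary $x\in P(\kappa,e)$ by the method of Beck and Fiala [23].

In each ordered block, consider the dyadic intervals of $2^l$ consecutive vertices, for $0\le l\le\log_2N$. The *load* of an interval is the number of endpoints it contains of pairs with fractional $x_{ij}$. Call the interval *active* if its load exceeds $8(l+1)^2$.

Suppose that $f>0$ pairs are fractional. The loads at each level sum to at most $2f$, so the number of active intervals is at most

$$\sum_{l\ge0}\frac f{4(l+1)^2}<\frac f2.$$

The total weight between two blocks, or inside one block, is an integer. So a pair of blocks with a fractional entry has at least two, and there are at most $f/2$ such pairs of blocks.

There is therefore a nonzero direction, supported on the fractional entries, which preserves $e(x)$ and the total degree of each active interval. Move along it until another entry becomes an integer, and repeat.

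We end with a graph $z$ that has $e(z)=e$ and agrees with $x$ in all integer entries. Loads never increase, so the total degree of an interval changes by at most $8(l+1)^2$. In particular, $|k_i(z)-\kappa_i|\le8$. A prefix is a disjoint union of dyadic intervals, at most one from each level, so its total degree changes by at most $\delta$. If a prefix has $\kappa$-sum $e_r$, the rest of its block has zero rows in $x$ and remains isolated in $z$.

By Eq. (4), all prefix sums of $k(z)-k$ are therefore nonnegative, and the sums over whole blocks are zero. Lemma 1 with $t=0$ gives $\Omega(k,e)\ge\Omega(k(z),e)\ge1$.

Let $Z$ be the set of all graphs obtained in this way. They have at most $17^N$ different degree sequences, so $|Z|\le17^N\Omega(k,e)$. Lemma 5, applied to the maximizer in $P(\kappa,e)$ with $\rho=N+m$, now gives Eq. (5). ∎

With a little more slack we can compare the two entropies at the same parameters. Let $0<\alpha\le1$. Suppose that $P(\kappa',e)\ne\emptyset$ for some $\kappa'$ whose sums over proper nonempty prefixes exceed those of $k$ by at least $\delta/\alpha$. Theorem 4 applies both to $\kappa'$ and to $\kappa=(1-\alpha)k+\alpha\kappa'$. Since $\mathcal S_s$ is concave and nonnegative, we obtain

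$$(1-\alpha)\,\mathcal S_s-C(N+B^2)\ln N\le\mathcal S_h\le\mathcal S_s.\tag{16}$$

For example, a slack of order $\ln^4N$ half-edges in each block gives $\alpha=O(1/\ln N)$, for any number of blocks.

## VII. BLOCKMODEL DETECTION

An observed graph and a candidate partition $b$ determine parameters which are automatically graphical. Following Ref. [3], one scores the partition by the log-likelihood $\mathcal L_h(b)=-\mathcal S_h$ or $\mathcal L_s(b)=-\mathcal S_s$.

Let $\Gamma$ be the right side of Eq. (2). It depends on the degrees and on $B$, but not on the partition. Hence, for every observed graph with $E\ge3$,

$$0\le\mathcal L_h(b)-\mathcal L_s(b)\le\Gamma\qquad\text{for all partitions into }B\text{ blocks}.\tag{17}$$

A partition which maximizes either log-likelihood is therefore within $\Gamma$ of the maximum of the other. For $B\le B_*$ and diverging average degree, the two log-likelihoods per edge agree in the limit, uniformly over partitions. This requires no assumption on how the graph was generated. For $B\ge B_*+1$, Theorem 3 shows that the uniform agreement fails on some graphs.

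The same bound controls the structure of typical graphs. Let $\mathbb P_s$ be the law with independent edges of probabilities $p_{ij}$, and let $\mathbb P_h$ be the uniform law on the hard ensemble. As in Ref. [6], every graph $G\in P(k,e)$ has $\mathbb P_s(G)=\exp(-\mathcal S_s)$. Indeed, $H$ has infinite slope at $0$ and $1$, so $G$ agrees with $p$ in all integer entries of $p$. The identity then follows from stationarity of Eq. (1) in the direction $G-p$. Consequently, every event $\mathcal A$ satisfies

$$\mathbb P_h(\mathcal A)\le\exp(\Gamma)\,\mathbb P_s(\mathcal A).$$

Apply Bernstein's inequality under $\mathbb P_s$ to the $3^N$ pairs of disjoint vertex sets $X,Y$. With $\mathbb P_h$-probability at least $1-\exp(-N)$, the number of edges between $X$ and $Y$ equals

$$\sum_{i\in X,\,j\in Y}p_{ij}+O\big(\sqrt{E\Gamma}+\Gamma\big)$$

for all such pairs simultaneously. For $B\le B_*$ and diverging average degree, the error is $o(E)$. Taking $X$ and $Y$ to be ranges of degrees within blocks shows that, to this accuracy, the intrinsic degree correlations found for the soft ensemble in Ref. [3] are also those of the hard ensemble.

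## VIII. CONCLUSION

The soft entropy approximates the hard entropy of every graphical blockmodel to within $o(N^2)$ when there are at most $\sqrt{2\log_2\log_2N}$ blocks. With one block more it can be wrong by order $N^2$, and under the exponential time hypothesis so can every efficiently computable substitute. These failures require parameters very close to the boundary of feasibility. Away from it, Eq. (16) holds for any number of blocks, and graphicality follows from the feasibility of a linear program.

Our results concern undirected simple graphs, and we have not optimized the constants. For fixed $B\ge3$, the largest discrepancy over models with $N$ vertices is $N^{2-\alpha}$, where

$$\frac{2^{-m}}{m+1}-o(1)\le\alpha\le4\cdot2^{-m}+o(1).$$

The exact exponent remains open. In particular, we do not know whether $N^{3/2}$ is the true order for three blocks.
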